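\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\uS}{\underline{S}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\begin{frontmatter}

\title{A Pontryagin maximum principle for fractional optimal control problems with a sharp bound on the number of zeros of the adjoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonlinear optimal control problems with Caputo dynamics of order $0<\alpha<1$ and endpoint constraints. The dynamics are smooth and Lipschitz in the state, and only measurable in time and in the control. Unlike its classical counterpart, a nontrivial fractional adjoint can vanish, and where it does the maximum condition is void. We prove a maximum principle in which every nontrivial adjoint has at most $C_\alpha K^{1/\alpha}T$ zeros, counted with multiplicity. Here $K$ bounds the state Jacobian along the optimal process, $T$ is the length of the time interval, and $C_\alpha$ depends only on $\alpha$. A planar example with smooth data shows that the bound is sharp up to the value of $C_\alpha$.
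\end{abstract}

\end{frontmatter}

\section{Introduction}

In a fractional optimal control problem (FOCP), the state obeys a differential equation of non-integer order, so that its evolution depends on its whole past. As in the classical theory, the basic necessary condition is a Pontryagin maximum principle: the optimal control maximizes $u\mapsto p^T(t)f(t,x^*(t),u)$, where $p$ solves a linear adjoint equation. This says something only at the instants where $p(t)\ne0$. For ordinary differential equations that is no restriction, because an adjoint which is nonzero once is nonzero always.

Optimality conditions for FOCPs were developed by Agrawal \cite{Ag} and Kamocki \cite{Ka}, among others. Ali, Pereira and Gama \cite[Theorem 3.1]{APG} stated a maximum principle for nonlinear Caputo systems with a free right endpoint, and that theorem is our starting point. Bergounioux and Bourdin \cite{BB} proved a principle with Bolza cost and mixed endpoint constraints. Lin and Yong \cite{LY} treated singular Volterra equations, and Moon \cite{Mo} added state constraints. For incommensurate orders and for singular controls, see \cite{NT,YM}. In the constrained principles, nontriviality means that the collection of multipliers is not zero. This does not by itself prevent $p$ from vanishing on a set of positive measure.

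The classical argument is not available to close this gap. Cong and Tuan \cite{CT} showed that nonzero solutions of linear Caputo equations have no zeros in dimension one, but may have zeros in dimension two. Autonomous linear systems, which are solved by Mittag-Leffler functions, are studied further in \cite{DDV}. The coefficient of the adjoint equation, however, contains the optimal control and is merely bounded and measurable. Unique continuation has been studied for a different operator, the fractional Laplacian; see \cite{Ru1,Pr} for rough potentials and \cite{Ru2} for vanishing orders and nodal estimates with more regular data. We know of no earlier bound on the number of zeros for fractional systems with bounded measurable coefficients.

In this paper we add a pointwise nontriviality condition to the maximum principle, for $0<\alpha<1$ and dynamics that are $C^1$ and Lipschitz in the state. A nontrivial adjoint has finitely many zeros, each of integer order, and the sum of the orders is at most
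$$C_\alpha K^{1/\alpha}(t_f-t_0),$$
where $K$ bounds the state Jacobian along the optimal process on $[t_0,t_f]$. The constant does not depend on the dimension. We also show that, in dimension two, $\lfloor c_\alpha K^{1/\alpha}(t_f-t_0)\rfloor$ zeros can occur for some $c_\alpha>0$. These two statements are our contribution. The adjoint equation, the transversality condition and the maximum condition are essentially known \cite{BB,LY}, and we include a short proof only to cover our hypotheses.

The count uses several classical ideas: pseudoanalytic extension \cite{Dy}, weights with logarithmic poles as in Carleman's method (cf.\ \cite{DF}), and doubling of variables \cite{CIL}. The mass bound for our weight is modelled on Boole's lemma on sums of simple fractions (see \cite{Lo}).

Section~\ref{s2} recalls the fractional operators and extends solutions to the complex plane. Section~\ref{s3} states and proves the maximum principle. Section~\ref{s4} contains the example which shows sharpness, and Section~\ref{s5} lists some open questions.

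\section{Preliminaries on fractional calculus}\label{s2}

Throughout, $0<\alpha<1$ and $k(z)=z^{\alpha-1}/\Gamma(\alpha)$, with the principal branch. The letters $C,c$ denote positive constants that depend only on $\alpha$ and may change from line to line. Standard facts on fractional operators can be found in \cite{KST}.

\head{Definition 2.1.} For $w\in L^1(a,b)$, the left and right Riemann-Liouville integrals are
$${}_aI_t^\alpha w(t)=\int_a^tk(t-s)w(s)\,ds,\qquad {}_tI_b^\alpha w(t)=\int_t^bk(s-t)w(s)\,ds,$$
and similarly for any positive order. We write $I^\alpha$ for the left integral from the initial time.

\head{Definition 2.2.} The left Caputo derivative and the right Riemann-Liouville derivative are
$${}_a^CD_t^\alpha x=\frac{d}{dt}\,{}_aI_t^{1-\alpha}\big(x-x(a)\big),\qquad {}_tD_b^\alpha p=-\frac{d}{dt}\,{}_tI_b^{1-\alpha}p,$$
provided the integrals being differentiated are absolutely continuous.

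\medskip
For continuous $x$ and bounded $w$, the equation ${}_a^CD_t^\alpha x=w$ is equivalent to $x=x(a)+I^\alpha w$. For integrable $p$ and $w$, the equations ${}_tD_b^\alpha p=w$ and $({}_tI_b^{1-\alpha}p)(b)=\eta$ are equivalent to $p=k(b-\cdot)\eta+{}_tI_b^\alpha w$.

\head{Theorem 2.1.} Generalized Gronwall inequality (see \cite{YGD}).

If $v,w\ge0$ are integrable and $w\le v+KI^\alpha w$ a.e., then $w\le v+\sum_{j\ge1}K^jI^{j\alpha}v$ a.e.

\head{Definition 2.3.} For $K\ge0$ and $\eta\in\R^n$, let $\mathcal Y(K,\eta)$ be the set of functions
$$y(t)=k(t)\eta+{}_0I_t^\alpha b(t),\qquad t>0,$$
where $b\in L^1_{\rm loc}([0,\infty);\R^n)$ and $|b|\le K|y|$ a.e. With the measure $d\sigma=\eta\,\delta_0+b(s)\,ds$, the \emph{extension} of $y$ is
$$Y(z)=\int_{0\le s<\re z}k(z-s)\,d\sigma(s),\qquad z\in\mathbb C .$$

Let $E_{\alpha,\alpha}$ be the Mittag-Leffler function. Theorem 2.1 gives
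\begin{equation}\label{gron}
|y(t)-k(t)\eta|\le I^\alpha|b|(t)\le|\eta|\big(t^{\alpha-1}E_{\alpha,\alpha}(Kt^\alpha)-k(t)\big).
\end{equation}
Hence $b$ is locally bounded on $(0,\infty)$ and $Y$ is continuous for $\re z>0$. Also $Y=y$ on $(0,\infty)$, $Y=0$ for $\re z\le0$, and $Y(\bar z)=\overline{Y(z)}$. If $K\le1$ and $|\eta|=1$, then
\begin{equation}\label{crude}
|Y(z)|\le Ce^{2\re z}\qquad\text{for }|z|\ge1 .
\end{equation}
For $\re z\ge1$ this follows from (\ref{gron}) and $|k(z-s)|\le k(\re z-s)$. For $0<\re z<1$, split the integral at $s=1/2$.

\head{Lemma 2.1.} Let $y\in\mathcal Y(K,\eta)$ vanish at $\tau>0$. Then one of the following holds as $z\to\tau$:
\begin{itemize}
\item $Y(z)=(z-\tau)^\kappa(v+o(1))$ for an integer $\kappa\ge1$ and some $v\in\R^n\setminus\{0\}$;
\item $Y(z)=O(|z-\tau|^\kappa)$ for every $\kappa$.
\end{itemize}
The \emph{multiplicity} of $\tau$ is $\kappa$ in the first case and $\infty$ in the second.

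\head{Proof of Lemma 2.1.} Suppose that $y(t)=O(|t-\tau|^\theta)$, where $\theta\ge0$ and $\theta+\alpha$ is not an integer. Then $b$ obeys the same bound. Put $d=|z-\tau|$ and $l=\lfloor\theta+\alpha\rfloor$. The part of $Y(z)$ coming from $s>\tau-2d$ is $O(d^{\theta+\alpha})$.

For $s\le\tau-2d$, replace $k(z-s)$ by its Taylor polynomial of degree $l$ at $z=\tau$. The error is $O(d^{l+1}(\tau-s)^{\alpha-l-2})$, and its integral against $|\sigma|$ is $O(d^{\theta+\alpha})$ because $\theta+\alpha<l+1$. Extending the integrals of the Taylor terms up to $s=\tau$ also costs $O(d^{\theta+\alpha})$, because $l<\theta+\alpha$.

Thus $Y$ is a real polynomial of degree at most $l$ plus $O(d^{\theta+\alpha})$. If the polynomial is not zero, the first alternative holds. Otherwise we can increase $\theta$ by at least $\alpha/2$ and repeat. Starting from $\theta=0$ gives the lemma. \hfill$\square$

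\head{Lemma 2.2.} Let $y\in\mathcal Y(K,\eta)$. Let $D$ be a disc of radius $r$, or a square of half-side $r$ with real center and sides parallel to the axes, such that $0\notin\partial D$. Let $E$ be holomorphic in $D$, continuous on $\overline D$ and nonzero on $\partial D$. Assume that each zero of $E$ is a zero of $y$ of at least the same multiplicity. If $z\in D$, $\re z>0$ and $E(z)\neq0$, then
\begin{equation}\label{CP}
\frac{Y(z)}{E(z)}=\frac1{2\pi i}\oint_{\partial D}\frac{Y(w)\,dw}{E(w)(w-z)}
+\frac1{2\pi}\iint_{s+i\rho\in D}\frac{k(i\rho)\,d\rho\,d\sigma(s)}{E(s+i\rho)(z-s-i\rho)} .
\end{equation}
Moreover,
\begin{equation}\label{area}
\iint_{s+i\rho\in D}\frac{|\rho|^{\alpha-1}}{|z-s-i\rho|}\,d\rho\,ds\le Cr^\alpha .
\end{equation}

\head{Proof of Lemma 2.2.} The function $k(w)\mathbf 1_{\{\re w>0\}}$ is holomorphic off the imaginary axis, jumps by $k(i\rho)$ across it, and is $o(1/|w|)$ at the origin. Convolving with $\sigma$ gives $\bar\partial Y=\frac12k(i\rho)\,d\rho\,d\sigma(s)$ in the sense of distributions. By Lemma 2.1, both $Y/E$ and $b(s)/E(s+i\rho)$ are bounded near the zeros of $E$. These points therefore add nothing to $\bar\partial(Y/E)$, and (\ref{CP}) is the Cauchy-Pompeiu formula.

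In (\ref{area}), integrating $|z-s-i\rho|^{-1}$ in $s$ gives at most $C\log(Cr/|\rho-\im z|)$. Then apply H\"older's inequality in $\rho$, on an interval of length $2r$. \hfill$\square$

\section{The control problem and its Maximum Principle}\label{s3}

We consider the problem
\begin{eqnarray*}
(P)\ \mbox{Minimize}&& g(x(t_0),x(t_f))\\
\mbox{subject to}&& {}_{t_0}^{C}D_t^\alpha x(t)=f(t,x(t),u(t))\quad\mbox{a.e. in }[t_0,t_f],\\
&& (x(t_0),x(t_f))\in\Sigma,\qquad u\in\mathcal U .
\end{eqnarray*}
Here $x(t)\in\R^n$, and $\mathcal U$ is the set of measurable functions with $u(t)\in\Omega(t)\subset\R^m$ a.e. As in \cite{APG}, a running cost given by a fractional integral of order $\alpha$ is included by adding a state component. Our hypotheses are the following.

\begin{itemize}
\item[(H1)] $g$ is of class $C^1$, and $\Sigma\subset\R^{2n}$ is closed.
\item[(H2)] For all $t$ and $u\in\Omega(t)$, the map $f(t,\cdot,u)$ is of class $C^1$ and Lipschitz with a fixed constant $K_f$.
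\item[(H3)] $f(\cdot,x,\cdot)$ is Borel measurable for each $x$.
\item[(H4)] The graph of $\Omega$ is Lebesgue$\times$Borel measurable.
\item[(H5)] $f(t,0,u)$ is bounded on the graph of $\Omega$.
\end{itemize}

By Picard iteration and Theorem 2.1, each initial point and each control determine a unique continuous trajectory. The Pontryagin function is $H(t,x,p,u)=p^Tf(t,x,u)$. We denote by $N_\Sigma$ the limiting normal cone, which consists of the limits of proximal normals \cite{Vi}.

\head{Theorem 3.1.} Let $0<\alpha<1$, assume (H1)--(H5), and let $(x^*,u^*)$ be optimal for $(P)$. Put
$$e^*=(x^*(t_0),x^*(t_f)),\quad A(t)=D_xf(t,x^*(t),u^*(t)),\quad K=\operatorname*{ess\,sup}_t\|A(t)\|,$$
with the Euclidean operator norm. There exist $\lambda\ge0$ and $\eta\in\R^n$, not both zero, and an integrable function $p$, continuous on $[t_0,t_f)$, with the following properties.
\begin{itemize}
\item[(i)] \emph{Adjoint equation.} The function $q={}_tI_{t_f}^{1-\alpha}p$ is absolutely continuous, $q(t_f)=\eta$, and
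\begin{equation}\label{adj}
{}_tD_{t_f}^\alpha p(t)=A^T(t)p(t)\quad\mbox{a.e.}
\end{equation}
\item[(ii)] \emph{Transversality.} $(q(t_0),-q(t_f))\in\lambda\nabla g(e^*)+N_\Sigma(e^*)$.
\item[(iii)] \emph{Maximum condition.} For a.e.\ $t$, $u^*(t)$ maximizes $H(t,x^*(t),p(t),\cdot)$ on $\Omega(t)$.
\item[(iv)] \emph{Pointwise nontriviality.} Either $\eta=0$, and then $p\equiv0$ and $\lambda>0$, or $p$ has finitely many zeros in $[t_0,t_f)$. In the second case, at each zero $\tau$ we have $p(t)=(t-\tau)^{\kappa(\tau)}(v_\tau+o(1))$ with an integer $\kappa(\tau)\geq1$ and $v_\tau\ne0$, and
\begin{equation}\label{count}
\sum_{p(\tau)=0}\kappa(\tau)\le C_\alpha K^{1/\alpha}(t_f-t_0).
\end{equation}
\end{itemize}
The constant $C_\alpha$ depends only on $\alpha$. The statements about zeros hold for every nonzero integrable solution of (\ref{adj}), with any bounded measurable matrix $A$.

\head{Remark 3.1.} The problem of \cite{APG} has $\Sigma=\{x_0\}\times\R^n$ and $g=g(x(t_f))$. Then we may take $\lambda=1$ and $\eta=-\nabla g(x^*(t_f))$, so (\ref{count}) applies whenever this gradient is not zero. The arXiv version of \cite{APG} imposes the terminal condition on $p(t_f)$. It has to be imposed on $q(t_f)$, as in \cite{BB}, because a bounded solution of (\ref{adj}) has $\eta=0$ and vanishes identically.

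\head{Remark 3.2.} Condition (iv) matters for terminal costs and for abnormal multipliers. If a running cost has been added as a state component and $\lambda>0$, the corresponding component of $p$ is $-\lambda k(t_f-t)$, which has no zeros.

\head{Proof of Theorem 3.1}

\medskip
We first obtain (i)--(iii) by known arguments, namely Ekeland's principle \cite{Ek} as in \cite{BB,Mo} and spike variations on diffuse sets as in \cite{LY}.

The space $\R^n\times\mathcal U$ of initial points and controls is complete for the metric $|x_0-x_0'|+\operatorname{meas}\{u\ne u'\}$. By Theorem 2.1, the trajectory depends continuously on $(x_0,u)$ in the uniform norm. Write $e=(x(t_0),x(t_f))$ and
$$\Phi_j(x_0,u)=\Big[\big(g(e)-g(e^*)+j^{-2}\big)_+^2+\operatorname{dist}(e,\Sigma)^2\Big]^{1/2}.$$
By optimality $\Phi_j>0$, and $\Phi_j=j^{-2}$ at the optimal process. Ekeland's principle gives a process $(x_j,u_j)$, within distance $1/j$ of the optimal one, which minimizes $\Phi_j$ plus $1/j$ times the distance to that process. Let $e_j$ be its pair of endpoints, let $\bar e_j$ be a nearest point to $e_j$ in $\Sigma$, and set
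$$(\lambda_j,\mathbf n_j)=\big((g(e_j)-g(e^*)+j^{-2})_+,\ e_j-\bar e_j\big)\big/\Phi_j(x_j(t_0),u_j).$$
Along a subsequence, these unit vectors converge to a unit vector $(\lambda,\mathbf n)$ with $\lambda\ge0$ and $\mathbf n\in N_\Sigma(e^*)$.

Fix $\xi_0\in\R^n$ and $v\in\mathcal U$. Put $\Delta_j=f(\cdot,x_j,v)-f(\cdot,x_j,u_j)$ and $A_j=D_xf(\cdot,x_j,u_j)$. Given $\theta\in(0,1)$, let $F$ consist of the first fraction $\theta$ of each cell of a uniform partition of $[t_0,t_f]$. As the mesh tends to zero, $(\mathbf 1_F-\theta)\Delta_j\to0$ weakly$^*$ in $L^\infty$. Since $I^\alpha$ maps bounded sets of $L^\infty$ to equicontinuous sets, we can choose $F$ with $\|I^\alpha((\mathbf 1_F-\theta)\Delta_j)\|_\infty\le\theta^2$.

Let $x^\theta$ start at $x_j(t_0)+\theta\xi_0$, with control $v$ on $F$ and $u_j$ elsewhere. Then $\xi^\theta=(x^\theta-x_j)/\theta$ satisfies
$$\xi^\theta=\xi_0+I^\alpha(A^\theta\xi^\theta+\Delta_j)+O(\theta),$$
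where the averaged Jacobians $A^\theta$ are bounded by $K_f$ and tend to $A_j$ in measure as $\theta\to0$. By Theorem 2.1, $\xi^\theta$ converges uniformly to the solution of $\xi_j=\xi_0+I^\alpha(A_j\xi_j+\Delta_j)$. The minimality of $(x_j,u_j)$ and the inequality $\operatorname{dist}(e,\Sigma)\le|e-\bar e_j|$ give
$$(\lambda_j\nabla g(e_j)+\mathbf n_j)\cdot(\xi_0,\xi_j(t_f))\ge-(|\xi_0|+t_f-t_0)/j .$$
As $j\to\infty$, $A_j\to A$ and $\Delta_j\to\Delta:=f(\cdot,x^*,v)-f(\cdot,x^*,u^*)$, boundedly and in measure. With $(q_0,-\eta)=\lambda\nabla g(e^*)+\mathbf n$ we obtain
\begin{equation}\label{vi}
q_0^T\xi_0-\eta^T\xi(t_f)\ge0,\qquad\mbox{where }\ \xi=\xi_0+I^\alpha(A\xi+\Delta).
\end{equation}
Let $p$ be the integrable solution, given by the Neumann series, of
\begin{equation}\label{adjint}
p=k(t_f-\cdot)\eta+{}_tI_{t_f}^\alpha(A^Tp).
\end{equation}
Then $q(t)=\eta+\int_t^{t_f}A^Tp\,ds$, which is (i). Multiplying (\ref{adjint}) by $A\xi+\Delta$ and using Fubini's theorem, we find
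\begin{equation}\label{dual}
\int_{t_0}^{t_f}p^T\Delta\,dt=\eta^T\xi(t_f)-q^T(t_0)\xi_0 .
\end{equation}
The choice $v=u^*$ in (\ref{vi}) now gives $q_0=q(t_0)$, which is (ii). The choice $\xi_0=0$ gives $\int p^T\Delta\,dt\le0$ for all $v\in\mathcal U$, and (iii) follows by Aumann's measurable selection theorem \cite{Vi}. If $\eta=0$, then $p\equiv0$ and $\lambda\nabla g(e^*)+\mathbf n=0$, which forces $\lambda>0$.

\medskip
It remains to count the zeros when $\eta\ne0$. We shall compare the extension of the adjoint with a weight $e^S$ that vanishes at the zeros. The natural choice, the modulus of a polynomial, fails near the places where its logarithm has small gradient. The next lemma makes the weight strongly superharmonic at those places, at a total cost that does not depend on the number of zeros. We write $z=t+i\rho$ and $\langle\rho\rangle=(1+\rho^2)^{1/2}$, and $D(z,r)$ denotes a disc.

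\head{Lemma 3.1.} Let $T\ge12$, $z_1,\dots,z_N\in[T/2,T]$ and $\Pi(z)=\prod_j(z-z_j)$. There is a smooth real function $\psi$ on $\mathbb C$, even in $\rho$, such that $S=\log|\Pi|-\psi$ has the following properties, with absolute constants.
\begin{itemize}
\item[(W1)] $\langle\rho\rangle^{-9/8}\le\Delta\psi\le2\langle\rho\rangle^{-1}$, where $\Delta$ now denotes the Laplacian.
\item[(W2)] $S_\rho\ge-C$ for $\rho>0$.
\item[(W3)] If $|\zeta|\le20T$, $h=\im\zeta\ge2$ and $S_\rho(\zeta)=0$, then $|\nabla^3S|\le Ch^{-2}$ on $D(\zeta,h/2)$, and
$$|S_t(\zeta)|\ge1\qquad\mbox{or}\qquad\Delta\psi(\zeta)\ge\langle h\rangle^{-1}.$$
\item[(W4)] $\psi(z)-\psi(s+iT)\le CT$ for $|z|\le20T$ and $s\in[-20T,20T]$.
\end{itemize}

\head{Proof of Lemma 3.1}

\medskip
\emph{Construction.} A Whitney partition of unity provides finitely many smooth functions $\varphi_l\ge0$, even in $\rho$ and supported in $\{|z|\le21T,\ |\rho|\ge1\}$, such that:
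\begin{itemize}
\item $\sum_l\varphi_l\le1$, with equality on $\{|z|\le20T,\ |\rho|\ge2\}$;
\item $\sum_l|\nabla^j\varphi_l|\le C\langle\rho\rangle^{-j}$ for $j=1,2$;
\item the nonempty set $Q_l=\supp\varphi_l\cap\{\rho>0\}$ lies in $D(\zeta,\im\zeta/2)$ for each $\zeta\in Q_l$.
\end{itemize}
For a vector $\theta=(\theta_l)$ with entries in $[0,1]$, define
$$d\nu=\frac{\sum_l\theta_l\varphi_l}{2\pi\langle\rho\rangle}\,dt\,d\rho,\qquad\psi_1(z)=\int\log|z-\zeta|\,d\nu(\zeta),\qquad U=\log|\Pi|-\psi_1 .$$
Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,10]$ and to $0$ on $[11,\infty)$. The map $\theta\mapsto(\chi(\min_{Q_l}|\nabla U|))_l$ is continuous, so Brouwer's theorem gives a fixed point. For this $\theta$,
\begin{equation}\label{fix}
\theta_l>0\ \Rightarrow\ \min_{Q_l}|\nabla U|\le11,\qquad\quad\theta_l<1\ \Rightarrow\ \min_{Q_l}|\nabla U|\ge10 .
\end{equation}

\emph{Gradient bounds.} For $\rho>0$ we have $U_\rho=V-\partial_\rho\psi_1$, where $V=\sum_j\rho/|z-z_j|^2\ge0$ is harmonic. The function $\partial_\rho\psi_1$ is continuous, vanishes on the real axis and tends to zero at infinity. Hence $B=\max\{0,-\inf_{\rho>0}U_\rho\}$ is finite. We claim that, for $h=\im\zeta\ge1$,
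\begin{equation}\label{harn}
|\nabla^jU|\le C\big(1+B+U_\rho(\zeta)\big)h^{1-j}\quad\mbox{on }D(\zeta,h/2),\qquad j=2,3 .
\end{equation}
To see this, multiply $\nu$ by a standard cutoff equal to $1$ on $D(\zeta,3h/4)$ and supported in $D(\zeta,4h/5)$. The logarithmic potential $\psi_2$ of the resulting measure satisfies $|\nabla^j\psi_2|\le Ch^{1-j}$ for $j=1,2,3$. On $D(\zeta,3h/4)$, the function $U+\psi_2$ is harmonic and $\partial_\rho(U+\psi_2)+B+C$ is positive. Harnack's inequality and interior estimates bound the derivatives of $\partial_\rho(U+\psi_2)$. Since $\partial_t^2=-\partial_\rho^2$ on harmonic functions, (\ref{harn}) follows.

If $B>0$, the minimum principle shows that $U_\rho=-B$ at a point of $\supp\nu$. This point lies in some $Q_l$ with $\theta_l>0$. By (\ref{harn}) at this point, $\nabla U$ oscillates by at most $C$ on $Q_l$, so (\ref{fix}) gives $B\le C$. Next, for each $l$ with $\theta_l>0$, apply (\ref{harn}) at a point of $Q_l$ where $|\nabla U|\le11$. It follows that $|\nabla U|\le C$ on $\supp\nu$.

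\emph{The mass of $\nu$.} In the upper half-plane put $W=1+B+U_\rho+iU_t$. Then $\re W\ge1$, $W$ is holomorphic off $\supp\nu$, and $|W|\le R$ on $\supp\nu$ for an absolute constant $R\ge1$. Let $L=4R^2$. For $\re w>0$ define
$$\Theta_0(w)=\re\Big(w+\frac{L^2}{w}\Big),\qquad
\Theta(w)=\begin{cases}\min\{\Theta_0(w),3L\},&|w|\le L,\\ \Theta_0(w),&|w|>L.\end{cases}$$
On $|w|=L$ we have $\Theta_0\le2L$, so $\Theta$ is superharmonic. Also $|\Theta(w)-\re w|\le3L$. On $\{\re w\ge1,\ |w|\le R\}$ we have $\Theta_0\ge4L$, so $\Theta(W)$ is constant near $\supp\nu$.

Therefore $\Theta(W)-V$ is superharmonic in the whole upper half-plane. It differs by at most $3L$ from $\re W-V=1+B-\partial_\rho\psi_1$. Its lower limit at the real axis and at infinity is thus at least $1+B-3L$. By the minimum principle this bound holds everywhere, and so $\partial_\rho\psi_1\le6L$. On the other hand, the definition of $\psi_1$ gives $\partial_\rho\psi_1(42iT)\ge c\,\nu(\mathbb C)/T$. Hence
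\begin{equation}\label{mass}
\nu(\mathbb C)\le CT .
\end{equation}

\emph{Conclusion.} Put $\psi=\psi_0(\rho)+\psi_1$, where $\psi_0''=\langle\rho\rangle^{-9/8}$ and $\psi_0(0)=\psi_0'(0)=0$. Then $|\psi_0'|\le9$, and (W1) and (W2) hold.

In the situation of (W3) we have $|U_\rho(\zeta)|\le9$, so (\ref{harn}) gives the bound on $\nabla^3S$. If $\Delta\psi(\zeta)<\langle h\rangle^{-1}$, then $\zeta\in Q_l$ for some $l$ with $\theta_l<1$. In that case (\ref{fix}) gives $|S_t(\zeta)|=|U_t(\zeta)|\ge1$.

For (W4), put $z'=s+iT$. Then
$$\psi(z)-\psi(z')\le CT+\int\log\frac{41T}{|z'-\zeta|}\,d\nu(\zeta).$$
Inside $D(z',T/2)$ the density of $\nu$ is at most $C/T$, and outside this disc we use (\ref{mass}). Both parts of the integral are at most $CT$. \hfill$\square$

\head{Lemma 3.2.} There exist $T_0\ge12$, $\varepsilon\in(0,1)$ and $C_*$, depending only on $\alpha$, with the following property. If $y\in\mathcal Y(\varepsilon,\eta)$ and $|\eta|=1$, then $y$ has no zeros in $(0,T_0]$, and for each $T\ge T_0$ it has at most $C_*T$ zeros in $[T/2,T)$, counted with multiplicity.

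\head{Proof of Lemma 3.2}

\medskip
The constants are chosen in this order: $T_0$ is an absolute constant fixed in Step 2, then $\varepsilon$ is small, and then $C_*$ is large. The constants $C,c$ do not depend on $\varepsilon$ or $C_*$.

By (\ref{gron}), for small $\varepsilon$ we have $k/2\le|y|\le2k$ on $(0,T_0]$. This proves the first assertion. Suppose that $z_1,\dots,z_N\in[T/2,T)$ are zeros of $y$, each repeated at most as often as its multiplicity, and that $N>C_*T$. We may set $b=0$ on $(T,\infty)$, since this does not change $y$ on $(0,T]$. Let $\Pi,\psi,S$ be given by Lemma 3.1.

\medskip
\emph{Step 1: normalization.} For $-4T\le t\le T$ put
$$\uS(t)=\min_{|\rho|\le10T}S(t+i\rho).$$
For these $t$ we have $|\Pi(t+10iT)|\ge2^N|\Pi(t+iT)|$. By (W4), if $C_*$ is large, the minimum is not attained at $|\rho|=10T$.

It follows that $\uS$ is concave on $[-4T,T/2)$. Indeed, take a compact subinterval and subtract from $S$ the affine function of $t$ that agrees with $\uS$ at its ends. The difference is superharmonic on the corresponding rectangle. Its minimum is therefore attained on a vertical side, and equals zero.

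Since $|\Pi(-4T+i\rho)|\ge(4T)^N$ and $|\Pi(iT)|\le(\sqrt2T)^N$, property (W4) gives $\uS(-4T)-\uS(0)\ge N-CT\ge N/2$. By concavity,
\begin{equation}\label{slope}
\uS(s)-\uS(t)\ge\tfrac18C_*(t-s),\qquad0\le s\le t<T/2 .
\end{equation}
We have $|\Pi(t+i\rho)|\ge|\Pi(t)|$, and $y/\Pi$ is bounded on $[1,T]$. So $|y|e^{-\uS}$ has a finite positive supremum on $[1,T]\setminus\{z_j\}$. Adding a constant to $\psi$, we arrange that
\begin{equation}\label{norm}
\sup_{[1,T]\setminus\{z_j\}}|y|e^{-\uS}=1 .
\end{equation}
In particular $\uS(4)\ge-C$. By (\ref{slope}), for $C_*$ large we obtain
\begin{equation}\label{src}
e^{-\uS}\le\varepsilon\ \mbox{ on }[0,3],\qquad\int_{[0,1]}e^{-\uS}\,d|\sigma|\le C\varepsilon,\qquad|b|\le\varepsilon e^{\uS}\ \mbox{ on }[1,T].
\end{equation}
Together with (\ref{area}), this has the following consequence for formula (\ref{CP}).
\begin{itemize}
\item[($*$)] Let $\re z\ge2$. A part of $D\cap\{0\le s\le T\}$ on which $e^{\uS(s)}\le M|E(s+i\rho)|$ contributes at most $C\varepsilon r^\alpha M$ to the double integral.
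\end{itemize}
For $s\in[0,1]$ we have used here that $|z-s-i\rho|\ge1$.

\medskip
\emph{Step 2: a bound for the extension.} Put $\beta(\rho)=\langle\rho\rangle^{1/4}$ and $\tilde S=S+\beta$. Since $|\beta''|\le\frac14\langle\rho\rangle^{-7/4}$,
\begin{equation}\label{lap}
\tfrac12\langle\rho\rangle^{-9/8}\le\Delta(\psi-\beta)\le3\langle\rho\rangle^{-1}.
\end{equation}
Call a pair $z=t+i\rho$, $\zeta=t+ih$ \emph{admissible} if $|\rho|\le|h|$, $|z|\ge1$, $|\zeta|\le15T$ and $\Pi(\zeta)\ne0$. We claim that
\begin{equation}\label{ext}
|Y(z)|e^{-\tilde S(\zeta)}\le C\varepsilon\qquad\mbox{for all admissible pairs.}
\end{equation}
The supremum $M_0$ of the left side is finite, by Lemma 2.1 and $|\Pi(\zeta)|\ge|\Pi(z)|$. It suffices to bound the left side by $M_0/2+C\varepsilon$.

If $|\zeta|\ge5T$, then (W4) gives $S(\zeta)\ge S(4+iT)+N-CT\ge N-CT$. By (\ref{crude}), the left side is at most $\varepsilon$ when $C_*$ is large. If $|\zeta|<5T$ and $t\le3$, it is at most $C\varepsilon$ by (\ref{crude}) and (\ref{src}). So we may assume that $|\zeta|<5T$, $t>3$ and, by symmetry, $0\le\rho\le h$.

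Put $d=h-\rho$. Let $D=D(z,r)$ be a disc whose boundary avoids $D(0,1)$ and the points $z_j$. Such a radius exists in every interval $[r_0,2r_0]$ with $r_0\ge4$. Assume that
$$r\le h/4,\qquad\mbox{or}\qquad d=0\ \mbox{ and }\ r\le T .$$
In both cases $|w+id|\le7T$ on $\overline D$, and $(w,w+id)$ is admissible for $w\in\partial D$. Let $G\ge0$ solve
$$-\Delta G=\Delta(\psi-\beta)(\cdot+id)\ \mbox{ in }D,\qquad G=0\ \mbox{ on }\partial D .$$
Then $(\psi-\beta)(\cdot+id)+G$ is harmonic and smooth up to $\partial D$. Hence there is a holomorphic function $E$ with $\log|E(w)|=\tilde S(w+id)-G(w)$. It has no zeros if $r\le h/4$, and it has the zeros of $\Pi$ if $d=0$. Lemma 2.2 and ($*$) give
\begin{equation}\label{mean}
|Y(z)|e^{-\tilde S(\zeta)}\le e^{-G(z)}M_0+C\varepsilon r^\alpha\max_{w\in\overline D}e^{G(w)-\beta(\im w+d)}.
\end{equation}

Fix $h_0\ge1$ such that $10h^{9/16}\le h/4$ for $h\ge h_0$. If $h\ge h_0$, take $r\in[5h^{9/16},10h^{9/16}]$. By (\ref{lap}), $G(z)\ge\frac18r^2(2h)^{-9/8}\ge1$ and $G\le Cr^2/h\le Ch^{1/8}$, while $\beta(\im w+d)\ge h^{1/4}/2$. So the right side of (\ref{mean}) is at most $M_0/2+C\varepsilon$.

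If $h<h_0$, we may assume $\Pi(z)\ne0$, since otherwise $Y(z)=0$. By (W2), $e^{-\tilde S(\zeta)}\le e^{Ch_0}e^{-\tilde S(z)}$. Apply (\ref{mean}) to the pair $(z,z)$, with $r\in[R_0,2R_0]$ and $R_0\ge4(h_0+1)$. The set $D(z,r/2)\cap\{|\im w|\le1\}$ has area at least $cR_0$. Thus (\ref{lap}) and Green's formula give $G(z)\ge cR_0$ and $G\le CR_0^2$. Fix the absolute constant $R_0$ so that $e^{Ch_0-cR_0}\le1/2$, and put $T_0=2R_0$. We again obtain the bound $M_0/2+C\varepsilon$, and (\ref{ext}) is proved.

\medskip
\emph{Step 3: an almost extremal point.} By (\ref{norm}), there is $\tau\in[1,T]\setminus\{z_j\}$ with $|y(\tau)|\ge\frac12e^{\uS(\tau)}$. For small $\varepsilon$, (\ref{src}) shows that $\tau>3$. Choose $h\in[0,10T)$ such that $\uS(\tau)=S(\zeta)$, where $\zeta=\tau+ih$. By (\ref{ext}), $\frac12\le C\varepsilon e^{\beta(h)}$. Hence
\begin{equation}\label{hlarge}
h\to\infty\quad\mbox{as }\varepsilon\to0,\quad\mbox{uniformly in }y,\ T,\ N .
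\end{equation}
Put $\mu=S_t(\zeta)$ and $a=\frac14\Delta\psi(\zeta)$, so that $\frac14\langle h\rangle^{-9/8}\le a\le1/(2h)$. At $\zeta$ we have $S_\rho=0$ and $S_{\rho\rho}\ge0$, and therefore $S_{tt}\le-4a$. Let $r=c_1ah^2$, with a small absolute constant $c_1\le1/40$. Taylor's formula and (W3) give
\begin{equation}\label{tay}
S(\tau+x+ih)\le\uS(\tau)+\mu x-ax^2,\qquad-2r\le x\le2r .
\end{equation}
From the bounds on $a$ and the alternative in (W3), we also have
\begin{equation}\label{sizes}
ch^{7/8}\le2r\le\frac h{40}\le\frac T4,\qquad ar^2\ge ch^{5/8},\qquad ar\le1,\qquad|\mu|+ar\ge c .
\end{equation}
Finally,
\begin{equation}\label{sign}
\tau-2r\le2\quad\Rightarrow\quad\mu<0 .
\end{equation}
Indeed, in this case $\tau<T/2$. The function $S(\cdot+ih)$ touches $\uS$ from above at $\tau$, so (\ref{slope}) gives $\mu\le-C_*/8$.

\medskip
\emph{Step 4: a local integral equation.} Let $\iota=1$ if $\mu\ge0$, and $\iota=-1$ otherwise. Put $\delta=ar/16$ and
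$$E(\tau+w)=\exp\big(\uS(\tau)+(\mu+\iota\delta)w-aw^2/2\big),\qquad\gamma(x)=-\iota\delta x-ax^2/2 .$$
By (\ref{tay}),
\begin{equation}\label{ratio}
e^{S(\tau+x+ih)}\le e^{\gamma(x)-a\rho^2/2}\,|E(\tau+x+i\rho)|,\qquad|x|\le2r,\ \rho\in\R .
\end{equation}
Let $J=\{\tau+x:-r/4\le\iota x\le r/32\}$ and $J'=J\cap[2,\infty)$. Direct computation shows that $\gamma\le ar^2/512$ everywhere, and that $\gamma(x)\le-ar^2/512$ when $\tau+x\notin J$.

Put $v=y/E$. We apply (\ref{CP}) at $t\in J'$, on a square with center $\tau$ and half-side $r'\in[r,2r]$ whose boundary avoids $D(0,1)$. Three contributions are small.
\begin{itemize}
\item By (\ref{ext}) and (\ref{ratio}), the boundary integral is at most $Ce^{\beta(h)-ar^2/512}$.
\item By (\ref{ratio}), ($*$) and $\uS(s)\le S(s+ih)$, the part of the double integral with $s\notin J$ is at most $Cr^\alpha e^{-ar^2/512}$.
\item For $s\in J$, extending the $\rho$-integral from $[-r',r']$ to $\R$ costs at most $Cre^{-ar^2/4}$, by (\ref{src}) and (\ref{ratio}).
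\end{itemize}
In view of (\ref{sizes}), we obtain
\begin{equation}\label{loc}
v(t)=\int_J\mathcal K(t,s)\frac{d\sigma(s)}{E(s)}+O\big(e^{-ch^{5/8}}\big),\qquad t\in J',
\end{equation}
where
$$\mathcal K(t,s)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{k(w)\,e^{-\ell(s)w+aw^2/2}}{t-s-w}\,dw,\qquad\ell(s)=\mu+\iota\delta-a(s-\tau).$$
For $s\in J$ we have $\iota\ell(s)\ge|\mu|+ar/32\ge c$.

For $t\neq s$, rotate the two halves of the contour by the angle $\pi/6$ into the half-plane $\iota\re w>0$. This is allowed, because the integrand is holomorphic in the sectors swept and $\re w^2\le-|w|^2/2$ there. On the new rays,
$$\big|e^{-\ell(s)w+aw^2/2}\big|\le e^{-c|w|},\qquad|t-s-w|\ge\tfrac12(|t-s|+|w|).$$
Consequently,
\begin{equation}\label{ker}
|\mathcal K(t,s)|\le C\min\{|t-s|^{\alpha-1},|t-s|^{-1}\}.
\end{equation}
For nonreal $w$, convolution with $1/(\cdot-w)$ has norm at most $2\pi$ on $L^2(\R)$, by Plancherel's theorem. The exponential factor does not depend on $t$, so it acts as a multiplication operator. Hence the operator with kernel $\mathcal K$ has norm at most $C\int_0^\infty\rho^{\alpha-1}e^{-c\rho}d\rho\le C$ on $L^2(J')$.

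\medskip
\emph{Step 5: the contradiction.} If $J$ meets $[0,2]$, then $\iota=-1$ by (\ref{sign}). Thus $\gamma(s-\tau)\le0$ and $e^{\uS(s)}\le E(s)$ on $J\cap[0,2]$. By (\ref{src}) and (\ref{ker}), this set contributes at most $C\varepsilon/t$ to (\ref{loc}). On $J'$ we have $|b|/E\le\varepsilon|v|$. Since $J'$ has length at most $h$, it follows that
$$\|v\|_{L^2(J')}\le C\varepsilon\|v\|_{L^2(J')}+C\varepsilon+Ce^{-ch^{5/8}}.$$
This norm is finite, so $\|v\|_{L^2(J')}\le C$ for small $\varepsilon$.

Now take $t=\tau$ in (\ref{loc}). For $|s-\tau|\le1$ we have $|b(s)|/E(s)\le\varepsilon e^{\delta}\le C\varepsilon$, and we use the first bound in (\ref{ker}). On the rest of $J'$ we use the second bound and the Cauchy-Schwarz inequality. The result is
$$\tfrac12\le|v(\tau)|\le C\varepsilon+C\varepsilon\|v\|_{L^2(J')}+Ce^{-ch^{5/8}}.$$
By (\ref{hlarge}), this is impossible once $\varepsilon$ is small enough in terms of $\alpha$. \hfill$\square$

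\medskip
We can now finish the proof of (iv). Every nonzero integrable solution of (\ref{adj}) satisfies (\ref{adjint}) with $\eta\ne0$. If $K=0$, it has no zeros. Otherwise put $\Lambda=(K/\varepsilon)^{1/\alpha}$, $T_1=\Lambda(t_f-t_0)$ and
$$y(t)=\Lambda^{\alpha-1}|\eta|^{-1}p(t_f-t/\Lambda),\qquad0<t\le T_1 .$$
After extending its source $b$ by zero, $y$ belongs to $\mathcal Y(\varepsilon,\eta/|\eta|)$. It has no zeros in $(0,T_0]$. Apply Lemma 3.2 to the intervals $[2^jT_0,2^{j+1}T_0)$ with $j\geq0$ and $2^jT_0\le T_1$. The total multiplicity of the zeros in $(0,T_1]$ is then at most $4C_*T_1$. In particular each multiplicity is finite, and Lemma 2.1 gives the stated expansion. So (\ref{count}) holds with $C_\alpha=4C_*\varepsilon^{-1/\alpha}$, and Theorem 3.1 is proved. \hfill$\square$

\head{Corollary 3.1.} In Theorem 3.1 assume that $\eta\ne0$, and let $\mathcal V(t)=f(t,x^*(t),\Omega(t))$.
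\begin{itemize}
\item[(a)] For a.e.\ $t$, the vector ${}_{t_0}^CD_t^\alpha x^*(t)$ lies on the boundary in $\R^n$ of the convex hull of $\mathcal V(t)$.
\item[(b)] Suppose also that $\mathcal V$ has compact values and is Hausdorff continuous, and that each nonzero linear form has a unique maximizer on each $\mathcal V(t)$. Then ${}_{t_0}^CD_t^\alpha x^*$ agrees a.e.\ with a piecewise continuous function that has at most $C_\alpha K^{1/\alpha}(t_f-t_0)$ jumps.
\end{itemize}

\head{Proof of Corollary 3.1.} By (iii) and (iv), for a.e.\ $t$ this vector maximizes the nonzero form $p^T(t)$ on $\mathcal V(t)$, which gives (a). In case (b), the maximizer depends continuously on $t$ and on $p(t)/|p(t)|$. The latter is continuous off the zeros of $p$, has one-sided limits at the zeros by (iv), and tends to $\eta/|\eta|$ at $t_f$ by (\ref{gron}). \hfill$\square$

\section{Illustrative example}\label{s4}

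We now show that neither (\ref{count}) nor Corollary 3.1(b) can be improved, except for the constant. Consider the planar problem
\begin{eqnarray*}
\mbox{Minimize}&&-x_1(T)-x_2(T)\\
\mbox{subject to}&&{}_0^CD_t^\alpha x(t)=A(t)x(t)+u(t),\qquad x(0)=0,\qquad|u(t)|\le1 .
\end{eqnarray*}
Its adjoint is unique up to a positive factor and has $\eta=(1,1)^T$. By (\ref{dual}), the cost equals $-\int_0^Tp^Tu\,dt$. So $u^*=p/|p|$ is the unique optimal control.

\head{Theorem 4.1.} For each $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. For all $K,T>0$ there is a $C^\infty$ matrix function $A$ with $\|A(t)\|\le K$ for which the adjoint of this problem has exactly $\lfloor c_\alpha K^{1/\alpha}T\rfloor$ zeros in $[0,T)$. At each zero in $(0,T)$, the optimal control jumps to the opposite vector.

\head{Proof of Theorem 4.1.} Let $w$ be smooth on $\R$, bounded together with each of its derivatives, and zero on a left half-line. Its Marchaud derivative
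$$\mathcal Dw(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{w(t)-w(t-s)}{s^{1+\alpha}}\,ds$$
has the same properties. If $w=0$ on $(-\infty,0]$, integration by parts gives $\mathcal Dw=I^{1-\alpha}w'$, so that $w=I^\alpha\mathcal Dw$.

Choose such a function $w_0$ with $w_0=0$ for $t\le1/4$, $k+w_0>0$ on $(0,1/2]$, and $k+w_0=\sin\pi t$ for $t\ge1/2$. We correct it so that its fractional derivative vanishes at the positive integers.

Fix $\delta\in(0,1/2)$ with $\delta^{-1-\alpha}>\sum_{l\ge1}l^{-1-\alpha}$. Let $\phi_1,\phi_2\ge0$ be nonzero smooth functions with disjoint compact supports in $(-\delta,0)$. For integers $l<0$ we have $\mathcal D\phi_i(l)=0$. For $l\ge0$ put
$$d_{i,l}=-\mathcal D\phi_i(l)=\frac{\alpha}{\Gamma(1-\alpha)}\int\frac{\phi_i(s)\,ds}{(l-s)^{1+\alpha}}>0 .$$
The choice of $\delta$ gives $d_{i,0}>\sum_{l\ge1}d_{i,l}$. Hence, for $i=1,2$, the triangular system
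$$\sum_{l=1}^jd_{i,j-l}\,c_{i,l}=\mathcal Dw_0(j),\qquad j\ge1,$$
has a bounded solution $(c_{i,l})_{l\geq1}$. Define
$$w_i=w_0+\sum_{l\ge1}c_{i,l}\,\phi_i(\cdot-l),\qquad y=(k+w_1,k+w_2)^T,\qquad b=(\mathcal Dw_1,\mathcal Dw_2)^T .$$
Then $y=k\eta+I^\alpha b$. The function $b$ is smooth, bounded and Lipschitz, and it vanishes on $[0,1/4]$ and at every positive integer.

At each $t$, at least one component of $y$ equals $k+w_0$. So $|y|$ is bounded below on $(0,1/2]$, and $|y(t)|\ge|\sin\pi t|$ for $t\ge1/2$. Near each positive integer, $y(t)=\eta\sin\pi t$. Thus the zeros of $y$ are exactly the positive integers. The matrix $A_0=by^T/|y|^2$ is bounded, extends smoothly to $[0,\infty)$, and satisfies $b=A_0y$.

Let $K_0=\sup\|A_0\|>0$, $c_\alpha=K_0^{-1/\alpha}$ and $\Lambda=c_\alpha K^{1/\alpha}$. Take $A(t)=\Lambda^\alpha A_0^T(\Lambda(T-t))$. Then $\|A\|\le K$, and
$$p(t)=\Lambda^{1-\alpha}y(\Lambda(T-t))$$
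solves (\ref{adjint}). It has $\lfloor\Lambda T\rfloor$ zeros in $[0,T)$. At each interior zero, $p/|p|$ switches between $\eta/\sqrt2$ and $-\eta/\sqrt2$. \hfill$\square$

\medskip
Adding uncoupled state components that do not enter the cost gives the same example in every dimension $n\ge2$.

\section{Conclusion}\label{s5}

For Caputo problems of order $0<\alpha<1$ satisfying (H1)--(H5), we have found what replaces the classical fact that a nontrivial adjoint never vanishes. The fractional adjoint may vanish, but at most $C_\alpha K^{1/\alpha}(t_f-t_0)$ times, counted with multiplicity, and this rate is attained in every dimension $n\ge2$. No regularity of the optimal control is needed.

Our proof does not give a useful numerical value of $C_\alpha$, and the best constant is unknown. We also do not know whether $K^{1/\alpha}(t_f-t_0)$ can be replaced by $\int_{t_0}^{t_f}\|A(t)\|^{1/\alpha}dt$. Pathwise state constraints add measures to the adjoint equation and are not covered here.

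\end{document}
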